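# The Exact Price of Rectangularity in Off-policy Evaluation

Claude

*Autonomous unpublished manuscript*

Robust dynamic programming turns a rectangular uncertainty set into confidence bounds for the value of a policy at every state. Wang, Gao and Zha observed that their Wasserstein bounds can be too long by the square root of the number of states, and attributed this loss to rectangularity. We determine how much of the loss is necessary. For every finite Markov decision process, the locally minimax length of a rectangular confidence band is the value of an optimal stopping problem, whose payoff is the length of the efficient interval at the stopping state. The lower bound allows sets of any shape, tuned with all the data. Wasserstein balls attain it, including its constant, for all initial distributions at once, and we give a finite-sample version. For every target chain, we also determine the worst loss over sampling frequencies up to a universal constant. It is the square root of an effective number of states, which ranges from one to the size of the state space.

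## 1. Introduction

Before a policy is used on patients or customers, its value has to be bracketed from logged data. Wang, Gao and Zha (2024), hereafter WGZ, do this by robust dynamic programming. They place a Wasserstein ball around the empirical transitions at each state and solve a pessimistic and an optimistic Bellman equation. The two solutions give a confidence interval (CI) for every initial distribution.

After their Proposition 4, WGZ note that the length is governed by the sample size per state rather than the total sample size. This costs a factor of about $\sqrt{|\mathcal S|}$, where $\mathcal S$ is the state space. They attribute the loss to s-rectangularity, which they retain for tractability. We ask how much of it can be recovered within robust dynamic programming. There are three difficulties.

(I) An uncertainty set can give valid bounds without containing the true transition kernel. Lower bounds on the size of confidence regions therefore do not apply.

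(II) A margin added at one state also protects the states that lead to it. The radii must be chosen jointly, and different initial states might favor different choices.

(III) One unfavorable example does not show which problems suffer the loss.

The answer is a single formula. Let $T$ be the number of transitions, and let $\sigma(s)/\sqrt T$ be the efficient standard error of the value at $s$. Follow the target policy and define

$$U(s)=\sup_{\tau}\ \mathbb E_s\big[\gamma^\tau\sigma(s_\tau)\big],$$

where $\tau$ ranges over stopping times. The optimal rectangular band has half-length $z_{\alpha/2}U(s)/\sqrt T$. Our contributions are the following.

- We compute the least conservative rectangular bound that respects a prescribed margin, and give an algorithm for the corresponding Wasserstein radii (Theorem 1).
- We prove that no valid rectangular band improves on $U$ in the local minimax sense, and that one band attains it for all initial distributions (Theorems 2 and 3). A finite-sample version has a remainder that is only logarithmic in $|\mathcal S|$ (Theorem 4).
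- We replace $\sqrt{|\mathcal S|}$ by $\sqrt N$, where $N$ is an effective number of states, and show that this is sharp for every chain (Theorem 5). The loss is at most $\sqrt2$ at each state of a birth-death chain. Under a stationary start, it disappears once the horizon is much longer than the hitting times (Corollary 1).
- We extend the formula to batch reinforcement learning with a unique optimal policy (Theorem 6).

### Related Work

**Uncertainty Quantification for Policy Values.** The variance $\sigma^2$ goes back at least to Mannor et al. (2007). Khamaru et al. (2021) identify $\max_s\sigma(s)$ as the local complexity of estimation in the sup-norm, and Xia et al. (2023) construct confidence regions of this order. Intervals can also be obtained from empirical likelihood (Dai et al. 2020) or the bootstrap (Su et al. 2026). These works do not require the endpoints to satisfy a Bellman recursion. Our lower bound concerns the cost of that requirement.

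**Calibration of Robust MDPs.** For one-stage problems, suitable radii recover the efficient CI (Lam 2019, Duchi et al. 2021). For rectangular Markov decision processes (MDPs; Wiesemann et al. 2013), Petrik and Russel (2019) and Lobo et al. (2023) use sets smaller than credible regions, but still protect each Bellman update separately. Osband and Van Roy (2017) give examples in which such protection adds standard deviations where variances should be added. Iancu et al. (2015) study tight time-consistent approximations of a risk measure, uniformly over costs. We fix the reward and optimize over statistical procedures. To our knowledge, both the optimal stopping characterization and the resulting effective number of states are new.

Sections 2 and 3 define the model and the class of procedures. Section 4 gives the algorithm, and Section 5 contains the main results. Section 6 treats policy optimization, and Section 7 solves an example. Proofs are in the supplement.

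## 2. Off-Policy Evaluation

Consider an MDP with finite state and action spaces $\mathcal S,\mathcal A$, an unknown kernel $P$, known rewards in $[0,1]$, and discount factor $\gamma\in(0,1)$. For a target policy $\pi$, let $P_\pi$ be its transition matrix and $r$ its vector of expected rewards. Put

$$H=\frac1{1-\gamma},\qquad G=(I-\gamma P_\pi)^{-1},\qquad v=Gr.$$

Distributions are row vectors, and vector inequalities hold entrywise. We study $dv$ for an initial distribution $d$. WGZ multiply this quantity by $1-\gamma$.

The data are transitions $(s_i,a_i,s_i')$, $i\le T$, of which $n(s,a)$ start at $(s,a)$.

**Assumption 1.** *The conditional law of $(s_i,a_i)$ given the earlier transitions does not depend on $P$. Given that history and $(s_i,a_i)$, the state $s_i'$ has law $P(\cdot|s_i,a_i)$. Under $P$, we have $n(s,a)/T\to\xi(s,a)>0$ in probability for every pair.*

This includes fixed designs, and one trajectory of an ergodic behavior policy that uses every action.

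Define the one-step noise $\eta$ and the standard error $\sigma$ by

$$\eta(t)^2=\gamma^2\sum_a\frac{\pi(a|t)^2\operatorname{Var}_{P(\cdot|t,a)}(v)}{\xi(t,a)},\qquad \sigma(d)^2=\sum_t(dG)(t)^2\,\eta(t)^2. \tag{1}$$

We write $\sigma(s)$ when $d$ is the point mass at $s$, and $\sigma$ for the vector of these values.

Hats denote quantities computed from the empirical kernel $\hat P(\cdot|s,a)$, whose unobserved rows are filled in arbitrarily. In $\hat\eta$ and $\hat\sigma$, we replace $\xi(t,a)$ by $n(t,a)\vee1$, so that $\sqrt T\hat\sigma\to\sigma$ in probability. Finally, $\Phi$ and $\phi$ are the standard normal distribution function and density, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

Call $w\in[0,\infty]^{\mathcal S}$ *excessive* if $w\ge\gamma P_\pi w$, with $0\cdot\infty=0$. For $K\subset\mathcal S$, let $\tau_K\ge0$ be the first time the target chain is in $K$, and put

$$\nu_K(t)=\mathbb E_d\big[\gamma^{\tau_K};\ \tau_K<\infty,\ s_{\tau_K}=t\big].$$

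We use the following classical facts about optimal stopping (Shiryaev 1978).

**Lemma 1.** *For $e\in\mathbb R_+^{\mathcal S}$, the equation $w=\max\{e,\gamma P_\pi w\}$ has a unique finite solution $\mathcal Ee$. It is the least excessive vector above $e$, and $d\,\mathcal Ee=\max_K\nu_Ke$.*

The vector $\mathcal Ee$ is the *Snell envelope* of $e$. Our central quantity is

$$U=\mathcal E\sigma .$$

## 3. Rectangular Confidence Bands

Let $\mathfrak M_s^-$ and $\mathfrak M_s^+$ be data-dependent sets of nonnegative row vectors. Robust dynamic programming solves

$$\underline v(s)=r(s)+\gamma\inf_{Q\in\mathfrak M_s^-}Q\underline v,\qquad \overline v(s)=r(s)+\gamma\sup_{Q\in\mathfrak M_s^+}Q\overline v,$$

and reports $[d\underline v,d\overline v]$. Usually the two sets coincide and surround an estimate of $P_\pi(s,\cdot)$. Our lower bound uses only the following consequence.

**Definition 1.** A sequence of bands $\underline v\le\overline v$ in $\mathbb R^{\mathcal S}$ is *rectangular at $P$* if there are nonnegative random matrices $Q_T\to P_\pi$ in probability such that, with probability tending to one,

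$$\underline v\le r+\gamma Q_T\underline v,\qquad \overline v\ge r+\gamma Q_T\overline v. \tag{2}$$

This covers all s-rectangular and $(s,a)$-rectangular sets that contain a consistent estimate. Their shapes and sizes may depend on $\pi$, $r$ and the entire data set. For WGZ, $Q_T$ is the importance-weighted empirical matrix. The definition also covers value iteration with nonnegative penalties and bonuses.

To define validity, let $\mathcal H$ consist of arrays $h=(h_{sa})$ of mean-zero functions in $L^2(P(\cdot|s,a))$, with $\|h\|^2=\sum_{s,a}\|h_{sa}\|^2$. Consider the nearby kernels

$$P_{T,h}(t|s,a)\ \propto\ P(t|s,a)\exp\Big(h_{sa}(t)\big/\sqrt{T\xi(s,a)}\Big),$$

with values $v_{T,h}$. Fix $\alpha\in(0,1)$. A band is *valid at $P$* if

$$\liminf_T\ \mathbb P_{T,h}\{\underline v(s)\le v_{T,h}(s)\le\overline v(s)\}\ge1-\alpha\qquad\text{for all }s\text{ and }h.$$

Simultaneous coverage is not required. Any band with finite-sample coverage at every kernel is valid. The *local asymptotic length* of a band at $d$ is

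$$\operatorname{Len}(d)=\sup_{h\in\mathcal H}\ \sup_{M>0}\ \limsup_T\ \mathbb E_{T,h}\min\big\{\sqrt T\,d(\overline v-\underline v),\,M\big\}.$$

## 4. Tractable Reformulation and Algorithm

Suppose that we want a lower bound with margin at least $e(s)$ below $\hat v(s)$ at each state. The following algorithm converts this requirement into radii. Here $\mathsf W$ is the 1-Wasserstein distance for any metric on $\mathcal S$.

---

**Algorithm 1** Wasserstein Radii from Optimal Stopping

1. **Input:** $\hat P_\pi,r,\gamma$ and $e\in\mathbb R_+^{\mathcal S}$. Set $\ell=\hat v-e$.
2. By value iteration, find the fixed point $f$ of
$$Ff=\max\Big\{r+\gamma\min_t f(t),\ \min\{\ell,\ r+\gamma\hat P_\pi f\}\Big\}.$$
3. For each $s$, solve the following linear program over probability vectors $Q$:
$$\rho_s=\min\big\{\mathsf W(Q,\hat P_\pi(s,\cdot)):\ r(s)+\gamma Qf\le f(s)\big\}.$$
4. **Output:** $\underline v=f$ and the radii $(\rho_s)$.

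---

For the upper endpoint, run the algorithm with rewards $1-r$ and subtract the result from $H$. The two endpoints may use different radii.

Write $v_Q=(I-\gamma Q)^{-1}r$ for a stochastic matrix $Q$, and $\hat{\mathcal E}$ for the Snell envelope under $\hat P_\pi$.

**Theorem 1.** *Let $f_0=\hat v-\hat{\mathcal E}e$ and $\delta=(r+\gamma\min f_0-f_0)_+$.*

(I) *If $g\le\ell$ and $g\le r+\gamma\hat P_\pi g$, then $g\le f_0$.*

(II) *The output $f$ is the robust value for the Wasserstein balls of radii $\rho_s$ around the rows of $\hat P_\pi$. It satisfies*
$$f_0\le f\le f_0+H\|\delta\|_\infty.$$
*Moreover, $f\le v_Q$ for every stochastic matrix $Q$ with $v_Q\ge\ell$. In particular, $f\le\hat v$.*

(III) *If $\ell\ge r+\gamma\min\ell$, then $f=f_0$, and $\rho_s=0$ wherever $\hat{\mathcal E}e(s)>e(s)$. This condition holds whenever $\ell=\inf_{Q\in\mathcal Q}v_Q$ entrywise, for a family $\mathcal Q$ of stochastic matrices containing $\hat P_\pi$.*

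The family $\mathcal Q$ need not be rectangular. Given its worst-case values, the theorem finds their tightest safe approximation by a rectangular set containing $\hat P_\pi$. This set places no ambiguity at states where it is strictly better to continue than to stop.

## 5. Uncertainty Quantification

### 5.1. The Optimal Length

**Theorem 2 (Lower bound).** *Under Assumption 1, every band that is rectangular and valid at $P$ satisfies, for every $d$,*

(I) $\operatorname{Len}(d)\ge2z_{\alpha/2}\,dU$;

(II) $\liminf_T\sqrt T\,\mathbb E_P[d(\overline v-\underline v)]\ge2c_\alpha\,dU$, *where* $c_\alpha=(1-\alpha)z_\alpha+\phi(z_\alpha)$.

Part (II) holds at $P$ itself. For $\alpha=0.05$, we have $c_\alpha\approx1.67$ and $z_{\alpha/2}\approx1.96$. Thus even a procedure designed to favor one particular MDP can save only about 15% there.

**Theorem 3 (Attainment).** *Under Assumption 1, Algorithm 1 with $e=z_{\alpha/2}\hat\sigma$ gives a band that is rectangular and valid at $P$. Under every $P_{T,h}$,*

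$$\sqrt T(\overline v-\underline v)\to2z_{\alpha/2}U\quad\text{in probability}.$$

*For every $d$, the interval $[d\underline v,d\overline v]$ has asymptotic coverage at least $1-\alpha$, and $\operatorname{Len}(d)=2z_{\alpha/2}\,dU$.*

The efficient Wald interval has scaled length $2z_{\alpha/2}\sigma(d)$. When $\sigma(d)>0$, the exact price of a rectangular band is therefore

$$\operatorname{Price}(d)=\frac{dU}{\sigma(d)}.$$

Protecting each Bellman update separately adds a margin proportional to $\eta$ at every step, and so gives a length proportional to $G\eta$. The radii of WGZ are at least this conservative to first order. Indeed, by their Proposition 6, a small ball changes an update by its radius times a Lipschitz norm, and that norm times the diameter dominates the standard deviation.

**Proposition 1.** *For every $d$,*

$$\sigma(d)\le dU\le dG\eta\le\sqrt{|\mathcal S|}\,\sigma(d),\qquad\text{and}\qquad\max_sU(s)=\max_s\sigma(s).$$

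The optimal band thus improves on both separate protection and the constant-width band based on $\max_s\sigma(s)$. Rectangularity has no cost if only the largest width is measured.

**Remark 1 (Scope).** The lower bound concerns a single band that serves every initial state, as the band of WGZ does. If only one known $d$ matters, multiply the margin in Theorem 3 by $\hat\sigma(d)/(d\hat{\mathcal E}\hat\sigma)$. The same proof then gives the Wald length at $d$, but coverage at other initial distributions may fail.

For a finite-sample statement, suppose that we observe a predetermined number $n(s,a)\ge n\ge2$ of independent transitions from each pair. Use $\xi(s,a)=n(s,a)/T$ in (1).

**Theorem 4.** *Let $L=\log(23|\mathcal S||\mathcal A|/\alpha)$, and run Algorithm 1 with*

$$e=\sqrt{2L}\,\hat\sigma+11H^3L/n.$$

*With probability at least $1-\alpha$, simultaneously at all states,*

$$\underline v\le v\le\overline v,\qquad \overline v-\underline v\le2\sqrt{\frac{2L}{T}}\;U+\frac{40H^3L}{n}.$$

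For trajectory data, one can fix the quotas $n(s,a)$ in advance and retain the first $n(s,a)$ transitions from each pair. If a quota is not met, report $[0,H]$. Coverage is unchanged, because the successive transitions from each pair can be read from independent i.i.d. lists.

### 5.2. The Effective Number of States

We now identify the chains on which the price can be large. Let

$$q(t)=\mathbb E_d\big[\gamma^{\tau_{\{t\}}}\big]=\frac{(dG)(t)}{G(t,t)}.$$

Restricting attention to the reachable states, where $q>0$, define

$$N(d)=\max_K\sum_{t\in K}\frac{\nu_K(t)}{q(t)}=d\,\mathcal E(1/q). \tag{3}$$

If discounting is viewed as killing, each summand is the probability that $t$ is the first state of $K$ to be visited, given that $t$ is visited. Thus $N(d)$ counts how many states can be reached without passing through one another. It lies in $[1,|\mathcal S|]$ and is computed by one optimal stopping problem.

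**Theorem 5.** *Whenever $\sigma(d)>0$, we have $\operatorname{Price}(d)\le\sqrt{N(d)}$. If $\eta(t)>0$ at every state, then with $P,\pi,r,\gamma$ and $d$ fixed,*

$$\frac4{27}\,N(d)\ \le\ \sup_\xi\operatorname{Price}(d)^2\ \le\ N(d),$$

*where $\xi$ ranges over the positive probability vectors on $\mathcal S\times\mathcal A$.*

**Corollary 1.**

(I) *Suppose that $P_\pi$ is supported on a directed graph $\mathcal D$ with at least two vertices. Let $k$ be the largest number of leaves of a directed tree in $\mathcal D$ rooted at $s$. Then $\operatorname{Price}(s)\le\sqrt k$. If $\mathcal D$ is strongly connected and has all loops, the supremum of the price over instances supported on $\mathcal D$ is exactly $\sqrt k$.*

(II) *If $P_\pi$ is irreducible and $d$ is stationary, then*
$$N(d)\le1+(1-\gamma)\max_{s,t}\mathbb E_s\tau_{\{t\}}.$$

(III) *If $P_\pi$ is a random walk on a finite group, with eigenvalues $\lambda_j$, and $d$ is uniform, then*
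$$N(d)=\sum_j\frac{1-\gamma}{1-\gamma\lambda_j}.$$

The healthcare model of WGZ moves only between neighboring health states. By (I), its price is at most $\sqrt2$ from any initial state, however many health states are used. In (III), $N(d)$ is a weighted count of the modes that persist over the horizon.

## 6. Batch Reinforcement Learning

WGZ also use a max-min value as a lower confidence bound for the optimal value $v^*$. Let $\hat{\mathcal T}$ be the empirical Bellman optimality operator, with fixed point $\hat v^*$. The max-min value of any rectangular set containing $\hat P$ satisfies $\underline v\le\hat{\mathcal T}\underline v$.

**Theorem 6.** *Suppose that Assumption 1 holds, $\alpha<1/2$, and each state has a unique optimal action. Compute $U$ for the optimal policy $\pi^*$.*

(I) *Suppose that $\underline v\le\hat{\mathcal T}\underline v$, that $\sqrt T(\hat v^*-\underline v)$ converges in probability to a constant vector $w$, and that $\liminf_T\mathbb P\{\underline v(s)\le v^*(s)\}\ge1-\alpha$ for every $s$. Then $w\ge z_\alpha U$.*

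(II) *There are Wasserstein radii, one per state-action pair, whose max-min value meets these conditions with $w=z_\alpha U$. The max-min policy is $\pi^*$ with probability tending to one.*

## 7. An Exactly Solvable Example

Take one action and an even number $m$ of states. Half of the states have reward one, and the others have reward zero. At each step, the chain redraws its state uniformly with probability $\theta\in(0,1]$, and otherwise stays put. Observe one trajectory, and let $d$ be uniform.

By symmetry, $\eta$ is a positive constant. With $\kappa=(1-\gamma+\gamma\theta)^{-1}$,

$$G=\kappa I+\frac{H-\kappa}{m}\mathbf 1\mathbf 1^\top,\qquad \sigma(s)^2=\eta^2\Big(\kappa^2+\frac{H^2-\kappa^2}m\Big),\qquad\sigma(d)=\frac{\eta H}{\sqrt m}.$$

The vector $\sigma$ is constant, so $U=\sigma$. Consequently,

$$\frac{dG\eta}{\sigma(d)}=\sqrt m,\qquad\operatorname{Price}(d)=\sqrt{1+(m-1)\kappa^2/H^2}.$$

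Separate protection loses $\sqrt m$ throughout this family. For $\theta=1-\gamma$, the price is at least $\sqrt m/2$, so no rectangular band removes that loss. For $\theta=1$ and $H\ge\sqrt m$, the price is at most $\sqrt2$, and Algorithm 1 removes nearly all of it.

The loss is not merely an effect of averaging intervals over states. Add a root $s_0$ with $m$ actions, each leading deterministically to a different old state. Let $\pi$ be uniform at the root, and keep the old states equally sampled. Then $\sigma(s_0)=\gamma\sigma(d)$ and $U(s_0)=\gamma\,dU$. The same price is now paid at the single state $s_0$.

## 8. Concluding Remarks

The width of a rectangular band must be excessive, and validity forces it to dominate the efficient width. The least vector with both properties is a Snell envelope, and Wasserstein balls attain it. This determines how far the intervals of WGZ can be shortened while remaining the output of one pair of robust Bellman equations.

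The optimal radii depend on the target policy and the reward. We have not determined the best single set for all policies, nor treated ties in policy optimization. The finite-sample result requires counts or quotas fixed in advance.

## References

Agarwal A, Kakade S, Yang LF (2020) Model-based reinforcement learning with a generative model is minimax optimal. *Conference on Learning Theory*.

Benjamini I, Pemantle R, Peres Y (1995) Martin capacity for Markov chains. *Annals of Probability* 23(3).

Dai B, Nachum O, Chow Y, Li L, Szepesvári C, Schuurmans D (2020) CoinDICE: Off-policy confidence interval estimation. *Advances in Neural Information Processing Systems* 33.

Duchi JC, Glynn PW, Namkoong H (2021) Statistics of robust optimization: A generalized empirical likelihood approach. *Mathematics of Operations Research* 46(3).

Iancu DA, Petrik M, Subramanian D (2015) Tight approximations of dynamic risk measures. *Mathematics of Operations Research* 40(3).

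Khamaru K, Pananjady A, Ruan F, Wainwright MJ, Jordan MI (2021) Is temporal difference learning optimal? An instance-dependent analysis. *SIAM Journal on Mathematics of Data Science* 3(4).

Lam H (2019) Recovering best statistical guarantees via the empirical divergence-based distributionally robust optimization. *Operations Research* 67(4).

Lobo EA, Cousins C, Zick Y, Petrik M (2023) Percentile criterion optimization in offline reinforcement learning. *Advances in Neural Information Processing Systems* 36.

Mannor S, Simester D, Sun P, Tsitsiklis JN (2007) Bias and variance approximation in value function estimates. *Management Science* 53(2).

Maurer A, Pontil M (2009) Empirical Bernstein bounds and sample variance penalization. *Conference on Learning Theory*.

Osband I, Van Roy B (2017) Why is posterior sampling better than optimism for reinforcement learning? *International Conference on Machine Learning*.

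Petrik M, Russel RH (2019) Beyond confidence regions: Tight Bayesian ambiguity sets for robust MDPs. *Advances in Neural Information Processing Systems* 32.

Pratt JW (1961) Length of confidence intervals. *Journal of the American Statistical Association* 56.

Shiryaev AN (1978) *Optimal Stopping Rules* (Springer).

Su Z, Banerjee I, Klabjan D (2026) Model-based bootstrap of controlled Markov chains. arXiv:2605.12410.

van der Vaart AW (1998) *Asymptotic Statistics* (Cambridge University Press).

Wang J, Gao R, Zha H (2024) Reliable off-policy evaluation for reinforcement learning. *Operations Research* 72(2). First posted on arXiv in November 2020.

Wiesemann W, Kuhn D, Rustem B (2013) Robust Markov decision processes. *Mathematics of Operations Research* 38(1).

Xia E, Khamaru K, Wainwright MJ, Jordan MI (2023) Instance-dependent confidence and early stopping for reinforcement learning. *Journal of Machine Learning Research* 24.

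# Supplementary Material

## Appendix EC.1: Proofs for Sections 2 and 4

*Proof of Lemma 1.* The map $w\mapsto\max\{e,\gamma P_\pi w\}$ is a monotone $\gamma$-contraction. Its fixed point is an excessive majorant of $e$, and its iterates from zero stay below every such majorant. The map is also the Bellman operator of the problem with actions "stop" and "continue". The stationary deterministic policies of that problem are the stopping sets $K$, with values $\nu_Ke$. □

*Proof of Theorem 1.* (I) The vector $\hat v-g$ dominates $e$ and is excessive under $\hat P_\pi$. Apply Lemma 1.

(II) The map $F$ is a monotone $\gamma$-contraction, and its fixed point satisfies

$$r+\gamma\min f\le f\le r+\gamma\hat P_\pi f. \tag{EC.1}$$

The left inequality makes the program for $\rho_s$ feasible. Hence the minimum of $r(s)+\gamma Qf$ over the ball of radius $\rho_s$ is at most $f(s)$.

We claim that equality holds. If $\rho_s=0$, this follows from the right inequality in (EC.1). If $\rho_s>0$ and the minimum were smaller, mixing a minimizer with $\hat P_\pi(s,\cdot)$ would give a feasible point at distance less than $\rho_s$. Thus $f$ solves the robust Bellman equation, whose solution is unique.

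The equation for $\hat{\mathcal E}e$ is equivalent to

$$f_0=\min\{\ell,\ r+\gamma\hat P_\pi f_0\}. \tag{EC.2}$$

Therefore $Ff_0=f_0+\delta$. Monotonicity and contraction give $f_0\le f\le f_0+H\|\delta\|_\infty$. If $v_Q\ge\ell$, then

$$Fv_Q\le\max\{r+\gamma\min v_Q,\ \ell\}\le v_Q,$$

and hence $f\le v_Q$.

(III) Since $f_0\le\ell$, the hypothesis shows that $r+\gamma\min f_0$ is below both terms in (EC.2). Hence $\delta=0$. Where $\hat{\mathcal E}e(s)>e(s)$, the second term attains the minimum in (EC.2), so $\rho_s=0$. Finally, if $\ell=\inf_{\mathcal Q}v_Q$, then $v_Q=r+\gamma Qv_Q\ge r+\gamma\min\ell$ for every $Q\in\mathcal Q$. □

## Appendix EC.2: Proofs for Section 5.1

### EC.2.1. Local Expansions

Define $Z_T\in\mathcal H$ by

$$\langle h,Z_T\rangle=\sum_{i\le T}\frac{h_{s_ia_i}(s_i')}{\sqrt{T\xi(s_i,a_i)}}.$$

Under $P$, this is a martingale sum with increments $O(T^{-1/2})$, and its predictable variation tends to $\|h\|^2$. By the martingale central limit theorem, $Z_T$ converges to a standard normal vector. The sampling rule cancels from the likelihood ratio, so expanding the normalizing constants gives

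$$\log\frac{d\mathbb P_{T,h}}{d\mathbb P_{T,0}}=\langle h,Z_T\rangle-\tfrac12\|h\|^2+o_P(1). \tag{EC.3}$$

Let $\psi_s\in\mathcal H$ have components

$$(\psi_s)_{ta}=\frac{\gamma G(s,t)\pi(a|t)}{\sqrt{\xi(t,a)}}\big(v-P(\cdot|t,a)v\big).$$

Then $\|\sum_sd(s)\psi_s\|=\sigma(d)$. Any other kernel $P'$, with value $v'$, satisfies $v'-v=\gamma G(P'_\pi-P_\pi)v'$. Applying this to $P_{T,h}$ and $\hat P$ yields

$$\sqrt T(v_{T,h}-v)(s)\to\langle\psi_s,h\rangle,\qquad \sqrt T(\hat v-v)(s)=\langle\psi_s,Z_T\rangle+o_P(1). \tag{EC.4}$$

We use Le Cam's lemmas in the following form (van der Vaart 1998, Lemma 6.4 and Theorem 6.6). Suppose that statistics $V_T$ and likelihood ratios $\Lambda_T$ converge jointly under the null to $(V,\Lambda)$, with $\mathbb E\Lambda=1$. Then, under the alternatives, $V_T$ converges to the law $\mathbb E[\Lambda1\{V\in\cdot\}]$, and events of vanishing null probability have vanishing probability.

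### EC.2.2. Proof of Theorem 2

*Step 1: Passage to the limit.* Put

$$X_T=\sqrt T(\underline v-v),\qquad Y_T=\sqrt T(\overline v-\underline v).$$

Regard these as elements of the compact spaces $[-\infty,\infty]^{\mathcal S}$ and $[0,\infty]^{\mathcal S}$. Every subsequence has a further subsequence along which $(Z_T,X_T,Y_T)$ converges under $P$ to some $(Z,X,Y)$. Denote its law by $\mathbb Q_0$. By (EC.3), the limit under $P_{T,h}$ is the law $\mathbb Q_h$ with

$$\frac{d\mathbb Q_h}{d\mathbb Q_0}=\exp\big(\langle h,Z\rangle-\|h\|^2/2\big). \tag{EC.5}$$

Subtracting the inequalities in (2) gives $Y_T\ge\gamma Q_TY_T$. For any $\gamma'\in(0,\gamma)$, we have $\gamma Q_T\ge\gamma'P_\pi$ with probability tending to one. The set $\{y:y\ge\gamma'P_\pi y\}$ is closed in $[0,\infty]^{\mathcal S}$. The portmanteau theorem, followed by $\gamma'\uparrow\gamma$, gives

$$Y\ge\gamma P_\pi Y\quad\text{almost surely under every }\mathbb Q_h. \tag{EC.6}$$

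For $\theta\in\mathbb R$, let $C_s(\theta)$ be the event that either $Y(s)=\infty$, or $Y(s)<\infty$ and $X(s)\le\theta\le X(s)+Y(s)$. This condition is jointly closed in $(X,Y,\theta)$. Validity and (EC.4) therefore imply

$$\mathbb Q_h\big(C_s(\langle\psi_s,h\rangle)\big)\ge1-\alpha. \tag{EC.7}$$

*Step 2: One prior for all states.* Draw $h$ from the centered normal law with covariance $b^2I$, and then draw $(Z,X,Y)$ from $\mathbb Q_h$. By (EC.5), the conditional law of $h$ given $(Z,X,Y)$ is normal with covariance $k^2I$, where $k=b/\sqrt{1+b^2}$. Thus $\langle\psi_s,h\rangle$ has conditional standard deviation $k\sigma(s)$.

Let $w$ be the mean of $Y$ under this mixture. Among intervals of a given length, a centered one has the largest normal probability. If $\sigma(s)>0$, then (EC.7) and the concavity of $\Phi$ on $[0,\infty)$ give

$$1-\alpha\le\mathbb E\Big[2\Phi\Big(\frac{Y(s)}{2k\sigma(s)}\Big)-1\Big]\le2\Phi\Big(\frac{w(s)}{2k\sigma(s)}\Big)-1.$$

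Hence $w\ge2kz_{\alpha/2}\sigma$. By (EC.6), $w$ is excessive, so Lemma 1 gives $w\ge2kz_{\alpha/2}U$. Weak convergence for each truncation level $M$, followed by monotone convergence in $M$, now yields

$$\operatorname{Len}(d)\ge\sup_h\mathbb E_{\mathbb Q_h}[dY]\ge dw\ge2kz_{\alpha/2}\,dU.$$

Letting $b\to\infty$ proves (I).

*Step 3: The length at $P$.* We use the integration argument of Pratt (1961). Suppose that $\sigma(s)>0$, and take $h=\theta\psi_s/\sigma(s)^2$. Then $\langle\psi_s,h\rangle=\theta$ and $\|h\|=|\theta|/\sigma(s)$. The Neyman-Pearson lemma, with (EC.5) and (EC.7), gives

$$\mathbb Q_0(C_s(\theta))\ge\Phi\big(z_\alpha-|\theta|/\sigma(s)\big).$$

Integrating over $\theta$, we obtain

$$\mathbb E_{\mathbb Q_0}Y(s)\ge2\sigma(s)\int_0^\infty\Phi(z_\alpha-x)\,dx=2c_\alpha\sigma(s).$$

The vector $\mathbb E_{\mathbb Q_0}Y$ is excessive, so it dominates $2c_\alpha U$. Begin Step 1 with a subsequence realizing the limit inferior in (II). Since $dY_T\ge0$, that limit is at least $\mathbb E_{\mathbb Q_0}[dY]$. □

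### EC.2.3. Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1.* The triangle inequality gives $\sigma(d)\le\sum_sd(s)\sigma(s)\le dU$. Both $G\eta$ and the constant vector $\max_s\sigma(s)$ are excessive majorants of $\sigma$, so both dominate $U$. The bound on $dG\eta$ is the Cauchy-Schwarz inequality. □

*Proof of Theorem 3.* Write $z=z_{\alpha/2}$. Rectangularity follows from (EC.1) and its counterpart for $\overline v$.

Let $w=\hat{\mathcal E}e$. The Snell envelope is positively homogeneous, and continuous in the kernel and the payoff. Hence $\sqrt Tw\to zU$ in probability.

We next bound $\delta$ from Theorem 1. The identity $\hat G=I+\gamma\hat P_\pi\hat G$ and the triangle inequality give $\hat\sigma\le\hat\eta+\gamma\hat P_\pi\hat\sigma$. Since $w\ge e$,

$$0\le w-\gamma\hat P_\pi w=(e-\gamma\hat P_\pi w)_+\le z\hat\eta.$$

It follows that

$$\delta\le\big(z\hat\eta-\gamma(\hat P_\pi f_0-\min f_0)\big)_+.$$

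If $\eta(s)>0$, then $P_\pi v(s)>\min v$. As $f_0\to v$, we have $\delta(s)=0$ with probability tending to one. If $\eta(s)=0$, then $\delta(s)\le z\hat\eta(s)=o_P(T^{-1/2})$. Theorem 1, applied to both endpoints, now gives

$$\underline v=\hat v-\frac{zU}{\sqrt T}+o_P(T^{-1/2}),\qquad\overline v=\hat v+\frac{zU}{\sqrt T}+o_P(T^{-1/2}).$$

By Le Cam's lemmas, these expansions hold under every $P_{T,h}$. This proves the statements about length.

Under $P_{T,h}$, equations (EC.3) and (EC.4) show that $\sqrt T\,d(\hat v-v_{T,h})$ is asymptotically centered normal with variance $\sigma(d)^2$. If $\sigma(d)>0$, the coverage therefore tends to

$$2\Phi\big(z\,dU/\sigma(d)\big)-1\ge1-\alpha.$$

Suppose instead that $\sigma(d)=0$. At every state reachable from $d$, the function $v$ is constant on the support of each transition row used by $\pi$. On this closed set of states, $v$ solves the Bellman equation of every kernel whose supports are contained in those of $P$. Once all pairs have been observed, $d\hat v=dv=dv_{T,h}$. Coverage follows from $\underline v\le\hat v\le\overline v$. □

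### EC.2.4. Proof of Theorem 4

Put $D=\hat P_\pi-P_\pi$, $\epsilon=\sqrt{L/(2n)}$ and $\operatorname{sp}(g)=\max g-\min g$. For a fixed vector $g$ and state $t$, Hoeffding's inequality gives

$$\mathbb P\{|(Dg)(t)|>\epsilon\operatorname{sp}(g)\}\le2e^{-L}. \tag{EC.8}$$

The same bound holds for a random $g$ that is independent of the transitions from $t$. Note also that $0\le v\le H$ and $\eta/\sqrt T\le H/(2\sqrt n)$.

*Step 1: The estimation error.* Apply (EC.8) to $v$ at every state. Since $\hat v-v=\gamma\hat GDv$,

$$\Delta:=\|\hat v-v\|_\infty\le H^2\epsilon.$$

Next, write

$$\hat v-v=\gamma GDv+\gamma GD(\hat v-v).$$

At $s$, the first term is a sum of independent centered variables, each bounded by $H^2/n$, with total variance $\sigma(s)^2/T$. By Bernstein's inequality, its absolute value is at most $\sqrt{2L/T}\,\sigma(s)+H^2L/n$, except with probability $2e^{-L}$.

For the second term, we use the absorbing-state idea of Agarwal et al. (2020). Let $u_t(x)=\hat{\mathbb E}_x[\gamma^{\tau_{\{t\}}}]$, with the expectation taken under $\hat P_\pi$, and put

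$$g_t=\hat v-v-(\hat v(t)-v(t))u_t.$$

By the strong Markov property,

$$g_t(x)=\hat{\mathbb E}_x\Big[\sum_{k<\tau_{\{t\}}}\gamma^kr(s_k)\Big]+v(t)u_t(x)-v(x).$$

Thus neither $g_t$ nor $u_t$ depends on row $t$ of $\hat P_\pi$. Their spans are at most $3\Delta$ and $1$. Applying (EC.8) to both, for every $t$, gives $\|D(\hat v-v)\|_\infty\le4\epsilon\Delta$. Altogether,

$$|\hat v-v|\le\sqrt{2L/T}\,\sigma+3H^3L/n, \tag{EC.9}$$

except with probability $8|\mathcal S|e^{-L}$.

*Step 2: The estimated standard error.* For $m\ge2$ i.i.d. observations in $[0,1]$, the square root of the unbiased sample variance is within $\sqrt{2L/(m-1)}$ of the true standard deviation, except with probability $2e^{-L}$ (Maurer and Pontil 2009, Theorem 10). Using the divisor $m$ changes this square root by at most $1/(2m)$.

The empirical standard deviation of $v$ is therefore accurate to $3H\sqrt{L/n}$ at all pairs, except with probability $2|\mathcal S||\mathcal A|e^{-L}$. Replacing $v$ by $\hat v$ changes it by at most $\Delta$. Since $\sum_a\pi(a|t)^2/n(t,a)\le1/n$, we obtain

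$$\|\hat\eta-\eta/\sqrt T\|_\infty\le4H^2\sqrt L/n.$$

Now let $x$ be a vector of independent uniform signs, independent of the data. We have $(\hat G-G)x=\gamma\hat GDGx$. By (EC.8), its sup-norm is at most $2H^2\epsilon$, except with probability $2|\mathcal S|e^{-L}$. For every fixed vector $y$, the Paley-Zygmund inequality gives $\mathbb P\{|y\cdot x|\ge\|y\|_2/2\}\ge3/16$. Conditioning on the data, we conclude that

$$\max_s\|(\hat G-G)(s,\cdot)\|_2\le4H^2\epsilon,$$

except with probability $11|\mathcal S|e^{-L}$.

The rows of $\hat G$ have Euclidean norm at most $H$. The triangle inequality therefore gives

$$\sqrt{2L}\,\big\|\hat\sigma-\sigma/\sqrt T\big\|_\infty\le\sqrt{2L}\Big(\frac{4H^3\sqrt L}n+\frac{2H^3\epsilon}{\sqrt n}\Big)\le\frac{8H^3L}n. \tag{EC.10}$$

By (EC.9) and (EC.10), $|\hat v-v|\le e$. Theorem 1(II), with $Q=P_\pi$, proves coverage.

*Step 3: The length.* By Proposition 1, $\max U/\sqrt T\le H^2/(2\sqrt n)$. Apply (EC.8) to $U$ at every state, at a further failure probability of $2|\mathcal S|e^{-L}$. This gives

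$$\sqrt{2L/T}\,H\|DU\|_\infty\le H^3L/(2n).$$

The vector $U+H\|DU\|_\infty\mathbf 1$ is excessive under $\hat P_\pi$, and (EC.10) gives $e\le\sqrt{2L/T}\,U+19H^3L/n$. By Lemma 1,

$$\hat{\mathcal E}e\le\sqrt{2L/T}\,U+20H^3L/n.$$

Theorem 1 bounds the width by $2\hat{\mathcal E}e$. The total failure probability is at most $23|\mathcal S||\mathcal A|e^{-L}=\alpha$. □

## Appendix EC.3: Proofs for Section 5.2

*Proof of Theorem 5.* Work on the states reachable from $d$. Put $g=dG$ and $q(x,t)=G(x,t)/G(t,t)$. Counting only the visits to $t$ from time $\tau_K$ onward gives

$$\sum_x\nu_K(x)G(x,t)\le g(t),\qquad\text{with equality if }t\in K. \tag{EC.11}$$

First-entrance decompositions of this kind also underlie the capacity estimates of Benjamini et al. (1995).

*Upper bound.* Taking $K=\{x\}$ gives $q(x)G(x,t)\le g(t)$. Hence

$$\sigma(x)^2\le\frac1{q(x)}\sum_tG(x,t)g(t)\eta(t)^2.$$

For any $K$, the Cauchy-Schwarz inequality and (EC.11) imply

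$$(\nu_K\sigma)^2\le\Big(\sum_x\frac{\nu_K(x)}{q(x)}\Big)\sum_tg(t)\eta(t)^2\sum_x\nu_K(x)G(x,t)\le N(d)\,\sigma(d)^2.$$

Maximize over $K$.

*Lower bound.* By rescaling $\xi(t,\cdot)$ separately at each state, we can make $\eta$ proportional to any positive vector. The price is unchanged by scaling $\eta$, and is continuous wherever $\sigma(d)>0$. We may therefore use nonnegative vectors $\eta$ in bounding the supremum.

Fix a nonempty set $K$, and put $p_t=\nu_K(t)/q(t)\in[0,1]$. Choose $\eta(t)=p_t/g(t)$ on $K$, and zero elsewhere. Then $\sigma(d)^2=\sum_{t\in K}p_t^2$, while

$$dU\ge\sum_{t\in K}\nu_K(t)G(t,t)\eta(t)=\sum_{t\in K}p_t^2.$$

Thus, for every $K$,

$$\sup_\xi\operatorname{Price}(d)^2\ge\sum_{t\in K}\Big(\frac{\nu_K(t)}{q(t)}\Big)^2. \tag{EC.12}$$

It remains to pass from the sum in (3) to a sum of squares. Let $K$ attain (3). Form $K'\subset K$ by retaining each $x$ independently with probability $p_x/3$. For $t\in K'$, equation (EC.11) and the bound $\nu_{K'}\le q$ give

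$$q(t)=\sum_{x\in K'}\nu_{K'}(x)q(x,t)\le\nu_{K'}(t)+\sum_{x\in K'\setminus\{t\}}q(x)q(x,t).$$

Fix $t$ with $p_t>0$. Conditional on $t\in K'$, the last sum has expectation

$$\frac13\sum_{x\in K\setminus\{t\}}\nu_K(x)q(x,t)\le\frac{q(t)}3.$$

Consequently $\mathbb E[\nu_{K'}(t)/q(t)\mid t\in K']\ge2/3$. By Jensen's inequality,

$$\mathbb E\sum_{t\in K'}\Big(\frac{\nu_{K'}(t)}{q(t)}\Big)^2\ge\sum_{t\in K}\frac{p_t}3\cdot\frac49=\frac4{27}N(d).$$

Apply (EC.12) to a realization of $K'$ whose sum is at least this large. □

*Proof of Corollary 1.* (I) Fix $K$. Explore $\mathcal D$ from $s$ by breadth-first search, without expanding any vertex of $K$. Every state charged by $\nu_K$ is a leaf of the resulting tree. Each summand in (3) is at most one, so $N(s)\le k$.

For sharpness, take a tree with $k$ leaves, and let $K$ be its set of leaves. Let $P_0$ move from each internal vertex to a uniformly chosen child, and stay put at every other vertex. Let $P_1$ have support exactly $\mathcal D$. Use one action, with kernel $(1-\epsilon)P_0+\epsilon P_1$.

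Since $G$ is invertible, we can choose rewards for which the entries of $v$ are distinct. Every row has at least two support points, so $\eta>0$. As $\epsilon\to0$, we have $\nu_K(t)/q(t)\to1$ at each leaf. Now apply (EC.12).

(II) Fix $t$, and let $m(x)=\mathbb E_x\tau_{\{t\}}$. The mean return time to $t$ is $1/d(t)$, so

$$(I-P_\pi)m=\mathbf 1-\mathbf 1_{\{t\}}/d(t).$$

Multiply by $G$, use $G(I-P_\pi)=I-(1-\gamma)GP_\pi$, and evaluate at $t$. Since $m(t)=0$ and $(1-\gamma)GP_\pi$ is stochastic,

$$G(t,t)/d(t)=H+(1-\gamma)(GP_\pi m)(t)\le H+\max m.$$

Stationarity gives $q(t)=Hd(t)/G(t,t)$. Each $\nu_K$ has mass at most one, so $N(d)\le\max_t1/q(t)$, which proves the claim.

(III) The diagonal of $G$ is constant, and $d$ is stationary. Thus $1/q$ is the constant $(1-\gamma)\operatorname{tr}G$. A nonnegative constant equals its own Snell envelope. □

## Appendix EC.4: Proof for Section 6

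*Proof of Theorem 6.* The optimal actions are strict maximizers at $(P,v^*)$. They remain the only maximizers when the kernel and the continuation value are sufficiently close to these. In particular, with probability tending to one, the empirical optimal policy is $\pi^*$ and $\hat v^*$ is its empirical value.

(I) The hypotheses imply $\underline v\to v^*$ in probability. Hence, with probability tending to one,

$$\hat v^*-\underline v\ge\gamma\hat P_{\pi^*}(\hat v^*-\underline v).$$

It follows that $w\ge\gamma P_{\pi^*}w$, and iteration gives $w\ge0$. If $\sigma(s)>0$, the coverage at $s$ tends to $\Phi(w(s)/\sigma(s))$ by (EC.4). Thus $w\ge z_\alpha\sigma$, and Lemma 1 gives $w\ge z_\alpha U$.

(II) Run Algorithm 1 for an empirical optimal deterministic policy, with $e=z_\alpha\hat\sigma$. Assign the resulting radii to the actions of that policy, and radius zero to all other actions. The proof of Theorem 3 gives

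$$\sqrt T(\hat v^*-f)\to z_\alpha U$$

in probability, together with the required one-sided coverage. Since $f\to v^*$, all other actions remain strictly suboptimal with probability tending to one. On that event, $f$ solves the max-min Bellman equation, and its maximizing policy is $\pi^*$. □
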